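# Exact Randomized Shortest Path Interdiction with Concave Costs Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shortest path interdiction with randomized strategies, a leader places interdiction actions on arcs independently at random, and a follower takes a path of least expected cost. The decision problem has been stated to be NP-complete for both convex and concave arc costs. We ask whether an optimal strategy has a short exact description. For concave costs we prove that the problem is complete for the existential theory of the reals, so it is not in NP unless NP = ∃ℝ. This holds on multigraphs in which every source–sink path has at most two arcs and each arc's cost depends only on whether it is interdicted. It extends to every fixed, efficiently computable concave cost shape in which a second action adds less than the first. Optimal strategies can require exponentially many bits, and their probabilities can generate any real number field, even when the optimal value is rational. The concave problem does belong to NP if the number of actions or the number of nodes is fixed. For convex costs with integer data, integer node potentials always suffice. This places the problem in NP with a PosSLP oracle. With two actions, the convex problem is in NP if and only if the sum-of-square-roots problem is.

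**Keywords:** network interdiction • randomized strategies • computational complexity • existential theory of the reals

## 1. Introduction and Motivation

In deterministic shortest path interdiction, a solution is a list of arcs. It may be hard to find, but it is easy to record and check. Holzmann and Smith (2021) study a variant in which each of several interdiction actions is placed according to its own probability distribution, as when patrols draw their posts independently each day. A solution is then a matrix of real numbers. We ask how complicated those numbers must be, and whether a leader who can guarantee a given path cost has a short proof of that fact.

The question bears on exact solution methods. For example, a compact mixed-integer linear reformulation can exist only if such proofs do. The answer depends on whether actions on the same arc reinforce one another or have diminishing returns. Diminishing returns admit a constant-factor approximation algorithm, yet we show that they can encode arbitrary polynomial equations.

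Section 1.1 states the problem, Section 1.2 reviews related work, Section 1.3 gives the complexity background, and Section 1.4 summarizes our results.

### 1.1. Problem Description and Formulation

An instance of the shortest path interdiction problem with randomized strategies (SPIP-RS) has a directed network with $n$ nodes, $m$ arcs, source $s$, and sink $t$. Parallel arcs are allowed. The leader has $b$ actions. Arc $a$ costs $c_a(\tau)\ge0$ when it receives $\tau$ actions, where $c_a$ is nondecreasing and is given as a table of $b+1$ rational numbers. We call $c_a$ convex (concave) if its second differences are nonnegative (nonpositive).

A strategy is a nonnegative $b\times m$ matrix $X$ whose rows sum to one. Action $h$ lands on arc $a$ with probability $x_{ha}$, independently of the other actions. The expected cost $\mathrm E(c_a(\tau)\mid\mathbf x_a)$ depends only on column $\mathbf x_a$, and it is affine and nondecreasing in each entry. Let $z(X)$ be the least expected cost of an $s$–$t$ path.

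> **DSPIP-RS.**
> **Input:** An SPIP-RS instance and a rational threshold $z^*\ge0$.
> **Question:** Is there a real strategy $X$ with $z(X)\ge z^*$?

We have $z(X)\ge z^*$ if and only if there are node potentials $\mathbf d$ with

$$d_i-d_j\le \mathrm E(c_a(\tau)\mid\mathbf x_a)\quad\text{for every arc }a=(i,j),\tag{1}$$

$$d_s=z^*,\qquad d_t=0,\qquad \mathbf d\in[0,z^*]^n.\tag{2}$$

For necessity, take the distances to $t$, truncated at $z^*$. Because costs are nondecreasing, allowing row sums below one does not change the answer.

**Example 1.** Take three parallel arcs, each with cost $\min\{\tau,1\}$, and let $b=2$. The strategy

$$X=\begin{bmatrix}q_1&0&1-q_1\\0&q_2&1-q_2\end{bmatrix}$$

gives expected costs $q_1$, $q_2$, and $1-q_1q_2$. The best strategy of this form has $q_1=q_2=(\sqrt5-1)/2$. Our main reduction uses many copies of this pattern to multiply numbers. The difficulty is to force the pattern, since the leader may spread every action over every arc.

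### 1.2. Literature Review

Fulkerson and Harding (1977) solve shortest path interdiction with linear costs, and Israeli and Wood (2002) study the binary version. Washburn and Wood (1995) and Bertsimas et al. (2016) consider interdictors who randomize over complete plans.

The closest work is Holzmann and Smith (2021). They observe that the affine SPIP-RS is a linear program, prove NP-hardness for convex and for concave costs, and give a $(1-1/e)$-approximation for concave costs. Their Lemma 2 asserts that DSPIP-RS is in NP, with $(X,\mathbf d)$ as the certificate. That argument counts arithmetic operations but does not bound the length of the certificate. We show that the lemma is false unless NP = ∃ℝ. Their hardness reductions and approximation algorithm do not depend on it.

An optimal SPIP-RS strategy is a team-maxmin strategy (von Stengel and Koller 1997) for a team with one member per action. Jiang et al. (2013) and Orzech and Rinard (2023) study uncorrelated randomization in security and congestion games. Hansen (2019) proves ∃ℝ-completeness for the minmax value of three-player games, and Brice et al. (2026) place a threshold problem for independently randomizing teams in ∃ℝ. Hansen's result concerns general payoff tables, which can give each player a separate role. In the SPIP-RS, all team members are interchangeable and interact only through the number of actions on an arc. We know of no earlier ∃ℝ-hardness result for shortest path interdiction.

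Our reduction starts from a problem of Abrahamsen et al. (2022). Rescaling all variables into a small neighborhood of zero is a standard device; see Miltzow and Schmiermann (2024). Our use of Newton's method in the convex case follows Allender et al. (2009).

### 1.3. Preliminaries

The class ∃ℝ consists of the problems that reduce in polynomial time to the real feasibility of a system of integer polynomial equations and inequalities (Schaefer and Štefankovič 2017). It contains NP and is widely believed to be larger. It was recently shown to lie in the counting hierarchy (Meiburg 2026, OpenAI 2026).

**Definition 1 (Bounded System).** A *bounded system* is a nonempty list of equations of the forms $y_i+y_j=y_l$ and $y_iy_j=y_l$. Each variable that occurs is restricted to a closed interval with rational endpoints, possibly a single point.

Feasibility of bounded systems is ∃ℝ-hard. Indeed, Abrahamsen et al. (2022) prove ∃ℝ-completeness for equations $x=1$, $x+y=z$, and $xy=1$ over $[1/2,2]$, which is a special case.

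The problem PosSLP asks whether an integer, given by a circuit over $\{1,+,-,\times\}$, is positive. The problem SQRT-SUM asks whether $\sum_i\sqrt{N_i}\le K$ for given positive integers $N_i$ and $K$. Whether SQRT-SUM is in NP is a long-standing question (Garey et al. 1976).

**Lemma 1.** *DSPIP-RS belongs to ∃ℝ.*

**Proof.** Introduce a variable $\Pi_{ah\tau}$ for the probability that exactly $\tau$ of the first $h$ actions land on $a$. These variables are determined by their boundary values and the recursion

$$\Pi_{ah\tau}=x_{ha}\Pi_{a,h-1,\tau-1}+(1-x_{ha})\Pi_{a,h-1,\tau}.$$

The right-hand side of (1) is $\sum_\tau c_a(\tau)\Pi_{ab\tau}$, so the problem is a quadratic system of polynomial size. □

### 1.4. Contribution and Overview

Section 2 shows that the convex problem has integer certificates, whose verification amounts to comparing a sum of polynomial roots with one. Section 3 contains our main result: the concave problem is ∃ℝ-complete, and its optimal strategies can reproduce the solutions of any feasible bounded system. The construction lets both $b$ and $n$ grow. Section 4 shows that fixing either one puts the concave problem in NP. Section 5 concludes.

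## 2. The Convex Case

In this section every $c_a$ is convex. After scaling, we assume that all costs and $z^*$ are integers.

### 2.1. Integer Potentials

Define

$$f_a(p)=\sum_{\tau=0}^b c_a(\tau)\binom b\tau p^\tau(1-p)^{b-\tau}.$$

We use two facts from Holzmann and Smith (2021, Lemmas 1 and 3 and Proposition 1). First, replacing every entry of a column by the column's average does not decrease the expected cost; this goes back to Hoeffding (1956). Second, $f_a$ is convex on $[0,1]$.

For $y\le c_a(b)$, let $\varphi_a(y)$ be the least $p\in[0,1]$ with $f_a(p)\ge y$. Thus $\varphi_a(y)=0$ for $y\le c_a(0)$. If $c_a$ is not constant, then on $[c_a(0),c_a(b)]$ the function $\varphi_a$ is the inverse of $f_a$ and is concave.

**Theorem 1.** *A convex DSPIP-RS instance with integer data has a solution if and only if some integer vector $\mathbf d$ satisfies (2) and*

$$d_i-d_j\le c_a(b)\ \text{ for all }a=(i,j),\qquad \sum_{a=(i,j)}\varphi_a(d_i-d_j)\le1.\tag{3}$$

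**Proof.** By the first fact we may take all rows of $X$ equal. Hence the instance has a solution exactly when a real vector $\bar{\mathbf d}$ satisfies (2) and (3).

Given such a vector, let $I$ be the set of arcs with $\bar d_i-\bar d_j>c_a(0)$. Consider the polytope defined by (2), by $c_a(0)\le d_i-d_j\le c_a(b)$ for $a\in I$, and by $d_i-d_j\le c_a(0)$ for $a\notin I$. It contains $\bar{\mathbf d}$. The sum in (3) is concave on this polytope, so it is minimized at a vertex. Bounds and difference constraints form a totally unimodular system, so that vertex is integral. □

### 2.2. Complexity

**Theorem 2.** *The convex DSPIP-RS belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$. Its restriction to $b=2$ is SQRT-SUM-hard, and belongs to NP if and only if SQRT-SUM does.*

**Proof.** Guess the integer vector of Theorem 1 and check the linear constraints. Write $y_a=d_i-d_j$. For each arc with $y_a>c_a(0)$, let $p_a\in(0,1]$ be the root of $f_a(p)=y_a$. It remains to decide whether $\Gamma=1-\sum_ap_a$ is nonnegative.

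Let $C\ge1$ bound all costs. The polynomial $f_a-y_a$ has integer coefficients of magnitude at most $M=(3^b+1)C$, so its complex roots have magnitude at most $M+1$. Let $L$ be the product of the leading coefficients. Then $L\Gamma$ is an algebraic integer of degree at most $b^m$. Its conjugates, and $L$ itself, have magnitude at most $U=M^m(1+m(M+1))$. The norm of a nonzero algebraic integer has magnitude at least one, so either $\Gamma=0$ or $|\Gamma|\ge U^{-b^m}$.

On $[p_a,1]$, convexity gives $f_a'\ge(y_a-c_a(0))/p_a\ge1$. Also, $0\le f_a''\le b^2C$. Bisection finds a rational point of $[p_a,1]$ within $1/(b^2C)$ of $p_a$. Newton steps from this point stay in $[p_a,1]$ and reduce an error $\xi$ to at most $b^2C\xi^2/2$. After $j$ steps the error is at most $2^{1-2^j}$.

Polynomially many steps therefore give $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma|<U^{-b^m}/2$. Then $\Gamma\ge0$ if and only if $\tilde\Gamma+U^{-b^m}/2>0$. Storing numerators and positive denominators as circuits turns this test into one PosSLP query.

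If $b=2$, each $p_a$ is a rational number plus a nonnegative rational multiple of the square root of an integer. After clearing denominators, the test $\Gamma\ge0$ is either trivial or a SQRT-SUM instance. Thus an NP certificate for SQRT-SUM completes the certificate $\mathbf d$.

Conversely, given a SQRT-SUM instance, take $b=2$, $z^*=1$, and parallel arcs with cost tables $(0,0,K^2/N_i)$. Arc $i$ requires $p_i\ge\sqrt{N_i}/K$, so this instance has a solution exactly when $\sum_i\sqrt{N_i}\le K$. □

## 3. The Concave Case

Our reduction needs only one nonlinear cost function, which may be fixed in advance.

**Definition 2 (Diminishing Shape).** A *diminishing shape* is a concave nondecreasing function $\gamma:\mathbb Z_+\to\mathbb Q$, computable in time polynomial in its argument, with $\gamma(0)=0$, $\gamma(1)=1$, and $\gamma(2)<2$. In a *$\gamma$-instance*, every cost has the form $c_a(\tau)=c_a(0)+\lambda_a\gamma(\tau)$ with $\lambda_a\ge0$.

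The shape $\min\{\tau,1\}$ gives the classical model in which an interdicted arc incurs a fixed delay. The shape $(1-(1-q)^\tau)/q$ describes detectors that each succeed with rational probability $q\in(0,1)$.

Fix $\gamma$ and put $\beta=2-\gamma(2)\in(0,1]$. For a positive integer $k$, define

$$\theta=\frac{\beta}{10k},\qquad \varepsilon=\theta^4,\qquad \eta=\theta^8.\tag{4}$$

We will represent $k$ equations by $k$ copies of the pattern in Example 1. A copy with spare probability can help another copy, so the copies do not impose separate constraints. Section 3.1 rewrites the equations so that their surpluses always sum to zero. Section 3.2 shows that every transfer loses something, which forces each equation to hold. Section 3.3 builds the network.

### 3.1. Balanced Systems

A *term* is a nonzero rational multiple of a single variable.

**Definition 3 (Balanced System).** A *balanced system* consists of $k$ triples of terms $(u_g,v_g,w_g)$ and a rational closed interval for each variable that occurs, subject to two conditions:

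- every term has magnitude at most $\eta$ on its variable's interval;
- the polynomials $\Phi_g=w_g-u_g-v_g-u_gv_g$ sum to the zero polynomial.

A solution is an assignment within the intervals at which every $\Phi_g$ vanishes.

**Lemma 2.** *From a bounded system one can construct in polynomial time a balanced system on a larger set of variables, such that deleting the new variables is a bijection between the solution sets. On solutions, the new variables are rational functions over $\mathbb Q$ of the old ones.*

**Proof.** Let $\delta>0$ be a rational number chosen below. Each occurrence of $*$ denotes $\delta$ times a new variable. Given terms $A,B,U,V$, put $V'=*$ and define the block $Q(A,B,U,V)$ to consist of the triples

$$(U,V,A),\quad(U,-V,B),\quad(-U,V',-A),\quad(-U,-V',-B).$$

Their polynomials are

$$A-U-V-UV,\quad B-U+V+UV,\quad -A+U-V'+UV',\quad -B+U+V'-UV',$$

which sum to zero. When $|U|<1$, they all vanish if and only if

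$$A+B=2U,\qquad V=\frac{A-U}{1+U},\qquad V'=\frac{U-A}{1-U}.\tag{5}$$

Replace each equation $y_i+y_j=y_l$ by $Q(\delta y_i,\delta y_j,\delta y_l/2,*)$. By (5), this block imposes that equation and determines its new variables.

Replace each equation $y_iy_j=y_l$ by three blocks, using new variables $y'$ and $y''$:

$$Q(\delta y_i,\delta y_j,\delta y'/2,*),\qquad Q(\delta y',\delta^2y_l,\delta y''/2,*),\qquad Q(\delta y'',*,\delta y_i,\delta y_j).$$

The first two impose $y'=y_i+y_j$ and $y''=y_i+y_j+\delta y_l$. The third imposes $y''=y_i+y_j+\delta y_iy_j$. Together they impose $y_iy_j=y_l$ and determine all their new variables.

The number $k$ of triples does not depend on $\delta$. Let $M\ge1$ be an integer bounding the magnitudes of the original interval endpoints. Set $\delta=\eta/(12M)$ and give each new variable the interval $[-12M,12M]$. Every term then has magnitude at most $\eta$.

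These intervals exclude no solution of the bounded system. At such a solution, $|y'|\le2M$ and $|y''|\le3M$, so $|A|,|U|\le3\delta M\le1/2$ in every block. By (5), $|B|,|V|,|V'|\le12\delta M$. □

### 3.2. A Rigidity Lemma

For a column $\mathbf x\in[0,1]^b$, write $\Lambda(\mathbf x)=\mathrm E(\gamma(\tau)\mid\mathbf x)$ and $|\mathbf x|=\sum_hx_h$. Let $e_3(\mathbf x)$ be the sum of all products of three entries in distinct rows. We use the bounds

$$\Lambda(\mathbf x)\le(1-\beta)|\mathbf x|+\beta\Big(1-\prod_h(1-x_h)\Big)\le|\mathbf x|,\tag{6}$$

$$\Lambda(\mathbf x)\le x_h+(1-\beta x_h)\sum_{i\ne h}x_i\quad\text{for every }h,\tag{7}$$

$$\Lambda(\mathbf x)\le\frac1\beta\Big(1-\prod_h(1-\beta x_h)\Big)+e_3(\mathbf x).\tag{8}$$

Every increment of $\gamma$ after the first is at most $1-\beta$. This gives (6), and it gives (7) after conditioning on action $h$.

For (8), take expectations in $\gamma(\tau)\le\sum_{i=0}^{\tau-1}(1-\beta)^i+\binom\tau3$. This is an equality for $\tau\le2$. For $\tau\ge3$ it follows from $\gamma(\tau)\le\gamma(2)+\tau-2$. In particular, (8) is an equality when $\mathbf x$ has at most two positive entries.

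Given real numbers $u_g,v_g,w_g\in[-\eta,\eta]$ for $g=1,\dots,k$, put

$$\alpha_g=1-\beta\varepsilon\Big(\frac54+\frac g{4k}\Big)$$

and define $r_1,\dots,r_{2k}$ and $\ell_1,\dots,\ell_k$ by

$$1-\beta r_{2g-1}=\alpha_g(1+u_g),\quad 1-\beta r_{2g}=\alpha_g(1+v_g),\quad 1-\beta\ell_g=\alpha_g^2(1+w_g).\tag{9}$$

Since $\eta/\beta\le\varepsilon/(10^4k)$, we have $r_h\in[\varepsilon,2\varepsilon]$ and $\ell_g\in[\varepsilon,4\varepsilon]$.

Consider nonnegative matrices with $b=2k$ rows, each of sum at most one, that have $2k$ *anchor* columns and $k$ *shared* columns. Call such a matrix *adequate* if each anchor column $h$ has $\Lambda\ge1-r_h$ and each shared column $g$ has $\Lambda\ge\ell_g$. In the *canonical* matrix, row $h$ puts $1-r_h$ in anchor column $h$ and $r_h$ in shared column $\lceil h/2\rceil$.

**Lemma 3.** *Suppose that the numbers $\Phi_g=w_g-u_g-v_g-u_gv_g$ sum to zero. An adequate matrix exists if and only if every $\Phi_g$ is zero. In that case, the adequate matrices are exactly the row permutations of the canonical matrix.*

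**Proof.** If every $\Phi_g$ is zero, then $1-\beta\ell_g=(1-\beta r_{2g-1})(1-\beta r_{2g})$. The canonical matrix and its row permutations are then adequate, by the equality case of (8).

Conversely, take an adequate matrix. Write $x_{ih}$ for its entry in row $i$ of anchor column $h$, and $p_{hg}$ for its entry in row $h$ of shared column $g$. Put $T=\theta^3$, so that $4\varepsilon b/\beta\le T\le10^{-3}$. Define

$$\psi(x)=-\frac1\beta\ln(1-\beta x)=\sum_{j\ge1}\frac{\beta^{j-1}x^j}{j}.$$

On $[0,2T]$ we have $1\le\psi'\le1+\beta/4$.

*Step 1: Each anchor has its own row.* By (6), every anchor column has sum at least $1-2\varepsilon$. Hence every anchor column also has sum at most $1+2\varepsilon(b-1)\le3/2$. Applying (6) again gives

$$\prod_i(1-x_{ih})\le2\varepsilon b/\beta\le T.$$

If every entry of the column were at most $1/2$, then the bound $1-x\ge4^{-x}$ on $[0,1/2]$ would make this product at least $1/8$. Thus each anchor column has an entry above $1/2$. These entries lie in distinct rows, and we permute the rows so that $x_{hh}>1/2$ for all $h$.

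Define

$$\sigma_h=\sum_{i\ne h}x_{ih},\qquad \rho_h=r_h+(1-\beta/2)\sigma_h,\qquad P_h=\sum_gp_{hg},\qquad \omega_h=\rho_h-P_h.$$

Choose $\pi(h)$ to maximize $p_{hg}$ over $g$, and put $\nu_h=P_h-p_{h,\pi(h)}$. Let $\sigma$, $\omega$, and $\nu$ denote the corresponding sums over $h$. Our goal is to show that $\mu=\omega+\nu$ is zero.

By (7), $1-x_{hh}\le\rho_h$. The constraint on row $h$ then gives $\omega_h\ge\sum_{i\ne h}x_{hi}\ge0$, and so $\sigma\le\omega\le\sum_h\rho_h$. Substituting this bound on $\sigma$ into the definition of $\rho_h$ yields

$$\sum_hP_h\le\sum_h\rho_h\le\frac2\beta\sum_hr_h\le T.$$

The upper bound on $\psi'$ also gives

$$\psi(\rho_h)\le\psi(r_h)+(1-\beta/4)\sigma_h.\tag{10}$$

*Step 2: Splitting a row causes a loss.* We have $\sum_gp_{hg}^2\le P_h^2-P_h\nu_h$, and $\sum_gp_{hg}^j\le P_h^j$ for all $j\ge1$. The series for $\psi$ and the bound $\psi'\ge1$ therefore give

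$$\sum_g\psi(p_{hg})\le\psi(P_h)-\frac\beta2P_h\nu_h\le\psi(\rho_h)-\omega_h-\frac\beta2P_h\nu_h.$$

Since $P_h\ge\varepsilon-\omega_h$ and $\nu_h\le1/4$, we have $P_h\nu_h\ge\varepsilon\nu_h-\omega_h/4$. Summing over $h$ and using (10) and $\sigma\le\omega$, we obtain

$$\sum_{h,g}\psi(p_{hg})\le\sum_h\psi(r_h)-\frac\beta8\omega-\frac{\beta\varepsilon}2\nu\le\sum_h\psi(r_h)-\frac{\beta\varepsilon}2\mu.\tag{11}$$

Let $F_g$ be the value of $e_3$ on shared column $g$, and let $F=\sum_gF_g\le T^3/6$. For this column, the first term on the right of (8) is at most $T$, and its image under $\psi$ is $\sum_h\psi(p_{hg})$. Hence

$$\psi(\ell_g)\le\sum_h\psi(p_{hg})+2F_g.\tag{12}$$

Define the surpluses and the total deficit by

$$S_g=\psi(r_{2g-1})+\psi(r_{2g})-\psi(\ell_g),\qquad S=\sum_gS_g,\qquad D=\sum_g\max\{0,-S_g\}.$$

By (9), $\beta S_g=\ln(1+w_g)-\ln((1+u_g)(1+v_g))$. The mean value theorem gives $\Phi_g=\xi_g\beta S_g$ for some $\xi_g$ with $|\xi_g-1|\le3\eta$. Because the $\Phi_g$ sum to zero,

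$$S=\sum_g(1-\xi_g)S_g\le3\eta(S+2D),$$

and therefore $S\le7\eta D$. Combining this with (11) and (12) gives

$$\frac{\beta\varepsilon}2\mu\le7\eta D+2F.\tag{13}$$

Now $|S_g|\le6\eta/\beta$, so $D\le\theta^7$. The right side of (13) is at most $7\theta^{15}+\theta^9/3\le\theta^9/2$. Consequently $\mu\le\theta^5/\beta=\varepsilon/(10k)$.

*Step 3: The rows are paired as intended.* If $\pi(h)=g$, then (10) gives $\psi(p_{hg})\le\psi(r_h)+\sigma_h$. For the other rows we use $\psi(p_{hg})\le2p_{hg}$. By (12), there are numbers $\Delta_g\ge0$ with

$$\psi(\ell_g)\le\sum_{h:\pi(h)=g}\psi(r_h)+\Delta_g,\qquad\sum_g\Delta_g\le2\mu+2F.\tag{14}$$

Put $R_g=-\ln(\alpha_g)/\beta$. The bounds on $\psi'$ give

$$5\varepsilon/4\le R_g\le15\varepsilon/8,\qquad R_{g+1}-R_g\ge\varepsilon/(4k).$$

By (9), $\psi(r_h)$ is within $2\eta/\beta$ of $R_{\lceil h/2\rceil}$, and $\psi(\ell_g)$ is within $2\eta/\beta$ of $2R_g$. Also, $2\mu\le\varepsilon/(5k)$ and $6\eta/\beta+2F\le\varepsilon/(1000k)$. Thus, whenever at most two rows have $\pi(h)=g$, (14) implies

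$$\sum_{h:\pi(h)=g}R_{\lceil h/2\rceil}>2R_g-\frac\varepsilon{4k}.\tag{15}$$

The right side is at least $9\varepsilon/4$, so fewer than two rows cannot satisfy (15). There are $2k$ rows, so $\pi$ assigns exactly two to each $g$.

For $g=k$, the spacing of the $R_g$ and (15) force these rows to be $2k-1$ and $2k$. Removing them and proceeding downward shows that $\pi(h)=\lceil h/2\rceil$ for every $h$.

*Step 4: The remaining errors vanish.* Any three rows include one with $\pi(h)\ne g$. Hence

$$F_g\le\frac{T^2}2\sum_{h:\pi(h)\ne g}p_{hg},$$

which gives $2F\le\theta^6\mu$. Inequality (14) now says that $-S_g\le\Delta_g$, so $D\le3\mu$. Substituting into (13) yields

$$\frac{\beta\varepsilon}2\mu\le(21\theta^8+\theta^6)\mu\le2\theta^6\mu.$$

Since $\beta\varepsilon/2\ge5\theta^5>2\theta^6$, we conclude that $\mu=0$. Then $D=0$ and $S\le0$, so every $S_g$ is zero, and hence so is every $\Phi_g$.

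Finally, $\sigma=\omega=\nu=0$ gives $p_{h,\lceil h/2\rceil}=\rho_h=r_h$ and $x_{hh}\ge1-r_h$. As each row sums to at most one, the matrix is canonical. □

### 3.3. Complexity Proof

**Theorem 3.** *Fix a diminishing shape $\gamma$. DSPIP-RS is ∃ℝ-complete on $\gamma$-instances, with parallel arcs allowed, in which every $s$–$t$ path has at most two arcs.*

*Moreover, any bounded system can be converted in polynomial time into such an instance, with $z(X)\le z^*$ for all $X$, so that the strategies attaining $z^*$, up to row order, are in bijection with the solutions of the system. For a suitable row order, the bijection and its inverse are given by rational functions over $\mathbb Q$.*

**Proof.** By Lemma 1 and the hardness of bounded systems, it suffices to prove the second statement. Apply Lemma 2 to obtain a balanced system with $k$ triples and variables $y_i\in[\underline y_i,\overline y_i]$.

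By (9), each of the $3k$ requirements $1-r_h$ and $\ell_g$ has the form $\kappa+\zeta y_i$ for a single variable $y_i$, with rational $\kappa\in(0,1)$ and $\zeta\ne0$. Choose an integer $Z$ that bounds all the numbers $|\underline y_i|$, $|\overline y_i|$, and $1/|\zeta|$. Set $b=2k$ and $z^*=2Z$.

The network has nodes $s$ and $t$ and one node $i$ for each variable. Its arcs are as follows.

- There is an arc $(s,t)$ of constant cost $2Z$.
- For each $i$, there is an arc $(s,i)$ of constant cost $Z-\underline y_i$ and an arc $(i,t)$ of constant cost $Z+\overline y_i$.
- For each requirement $\kappa+\zeta y_i$, there is an arc of cost $Z+(\gamma(\tau)-\kappa)/|\zeta|$. It runs from $i$ to $t$ if $\zeta>0$, and from $s$ to $i$ if $\zeta<0$.

All costs are nonnegative, and the construction takes polynomial time. The arc $(s,t)$ ensures that $z(X)\le z^*$.

Write $d_i=Z+y_i$, so that $d_s-d_i=Z-y_i$ and $d_i-d_t=Z+y_i$. On the constant arcs, (1) says that each $y_i$ lies in its interval. On a requirement arc $a$, it says that $\Lambda(\mathbf x_a)\ge\kappa+\zeta y_i$. Thus $z(X)=z^*$ if and only if the requirement columns of $X$ form an adequate matrix for some $\mathbf y$ within the intervals.

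The system is balanced, so Lemma 3 applies to every such $\mathbf y$. It follows that $z(X)=z^*$ exactly when $X$ is a row permutation of the canonical matrix of a solution $\mathbf y$, with zeros on the constant arcs.

The canonical matrix is an affine function of $\mathbf y$ with rational coefficients. Conversely, its anchor columns determine every $u_g$ and $v_g$ by (9). They therefore determine $w_g=u_g+v_g+u_gv_g$, and hence every variable. Composing with the bijection of Lemma 2 completes the proof. □

Parallel arcs can be removed by subdivision, after which each $s$–$t$ path has at most four arcs. The following consequences need no complexity assumption.

**Corollary 1.** *Fix a diminishing shape $\gamma$. For each property below, there are $\gamma$-instances with rational optimal value whose optimal strategy is unique up to row order and has that property.*

1. *Its entries generate $\mathbb Q(\xi)$, for any prescribed real algebraic number $\xi$.*
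2. *One entry has algebraic degree $2^j$, while the instance has size polynomial in $j$.*
3. *All entries are rational, but one has binary length exponential in $j$, while the instance has size polynomial in $j$.*

**Proof.** We apply Theorem 3 to bounded systems that have exactly one solution.

For (1), restrict a variable to a rational interval that isolates $\xi$ among the roots of its minimal polynomial. Evaluate that polynomial by additions and multiplications, and restrict the result to $\{0\}$.

For (2), use $y_0=2$ and $y_i^2=y_{i-1}$ with $y_i\in[1,2]$ for $1\le i\le j$. Then $y_j=2^{1/2^j}$ has degree $2^j$.

For (3), use $y_0=1/2$ and $y_i^2=y_{i+1}$ for $0\le i\le j$, with all variables in $[0,1]$. Then $y_j=2^{-2^j}$.

In the last two systems, $\delta y_j$ occurs as a term $u_g$. Some entry of the strategy is therefore a nonconstant affine function of $y_j$ whose rational coefficients have polynomial length. □

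## 4. Concave Special Cases in NP

Our reduction uses many actions and many nodes. To show that it needs both unless NP = ∃ℝ, we first establish a structural property. In this section, rows of $X$ may sum to less than one. The *support graph* of $X$ is the bipartite graph that joins row $h$ to arc $a$ when $x_{ha}>0$.

**Lemma 4.** *If all costs are concave, any $X$ can be replaced by a matrix whose support graph is a forest, without decreasing any expected arc cost.*

**Proof.** Suppose that the support graph has a cycle $h_1,a_1,\dots,h_q,a_q,h_{q+1}=h_1$. Every entry on the cycle lies in $(0,1)$. Let $x$ and $x'$ be the entries of column $a_i$ in rows $h_i$ and $h_{i+1}$. With the other entries fixed, the expected cost of $a_i$ is

$$A+B(x+x')-Cxx',$$

where $0\le C\le B$ by concavity and monotonicity. Put $\lambda_i=(B-Cx')/(B-Cx)>0$ if $B>0$, and put $\lambda_i=1$ otherwise. Replacing $(x,x')$ by $(x+\xi_i,\,x'-\lambda_i\xi_i)$ changes the cost by $C\lambda_i\xi_i^2\ge0$.

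Take $\xi_{i+1}=\lambda_i\xi_i$ for $i<q$. This preserves every row sum except possibly that of $h_1$, which changes by $\xi_1(1-\prod_i\lambda_i)$. Choose the sign of $\xi_1$ to make this change nonpositive, and increase $|\xi_1|$ until an entry reaches zero. The support shrinks, so repeating the operation gives a forest. □

**Theorem 4.** *The concave DSPIP-RS belongs to NP for every fixed $b$, and also for every fixed $n$.*

**Proof.** With a fixed number of real variables, feasibility of a system of polynomial sign conditions can be decided in time polynomial in the number of polynomials, their degrees, and their coefficient lengths (Renegar 1992). In each case we guess a forest as in Lemma 4, together with further discrete data, and reduce to such a system.

*Case 1: $b$ is fixed.* Suppose that $q$ arcs have degree at least two in the forest. Their number of entries is at least $2q$ and at most $b+q-1$, so it is at most $2b-2$. Collect these entries in a vector $\boldsymbol\xi$.

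Every other arc has at most one entry, and its expected cost is affine in that entry. The constraints on the vector $\mathbf v$ of potentials and remaining entries thus have the form $M\mathbf v\le\mathbf q(\boldsymbol\xi)$. Here $M$ is a constant rational matrix and $\mathbf q$ has degree at most $b$.

For a feasible $\boldsymbol\xi$, this polyhedron is bounded and so has a vertex. Guess a nonsingular subsystem that defines the vertex, solve for $\mathbf v$, and substitute. What remains is a polynomial system in $\boldsymbol\xi$ alone.

*Case 2: $n$ is fixed.* Root each nontrivial tree of the forest at a row. Given $\mathbf d$, assign entries from the leaves upward. A nonroot row gives its parent arc all the probability not used by its children. An arc takes from its parent row the least probability that satisfies (1).

By induction and monotonicity, each arc receives at least as much from its children, and takes no more from its parent, as in any feasible matrix on this forest. The procedure therefore succeeds whenever such a matrix exists.

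Let $E_0$ and $E_1$ be the expected costs of arc $(i,j)$ when its parent entry is zero and one, respectively. The procedure sets this entry to either $0$ or $(d_i-d_j-E_0)/(E_1-E_0)$. Guess which case applies at each arc. Every entry is then a rational function of $\mathbf d$.

The quantities $E_0$ and $E_1$, like the row sums, are affine in each child entry. They can therefore be written over the product of the children's denominators. Hence degrees and coefficient lengths at a node exceed the sums of those at its children by at most a polynomial amount. They remain polynomial, and for fixed $n$ all these functions can be expanded in polynomial time using the recursion in Lemma 1.

It remains to require nonzero denominators, nonnegative entries, row sums at most one, and (1)–(2). These are polynomial sign conditions in $\mathbf d$ alone. □

The concave hardness reduction of Holzmann and Smith (2021) uses only two nodes. Theorem 4 therefore recovers their NP-completeness conclusion for networks of parallel arcs.

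## 5. Conclusion and Future Work

With convex costs, the leader may use identical rows, and an attainable threshold has an integer certificate that can be checked with one PosSLP query. With concave costs, the assignment of actions to arcs can enforce arbitrary bounded systems of polynomial equations, even on networks whose paths have at most two arcs. In particular, unless NP = ∃ℝ, no polynomial-time transformation turns the concave DSPIP-RS into an equivalent mixed-integer linear program.

Two cases remain open. Theorem 3 does not cover nonaffine concave shapes with $\gamma(2)=2\gamma(1)$, although we expect them to give ∃ℝ-complete problems as well. We also do not know whether the problem is ∃ℝ-hard for some fixed $b$ when convex and concave arcs appear together.
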